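# The value of constraint violations in multiobjective blackbox optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much a multiobjective blackbox algorithm gains from knowing by how much the constraints are violated, once the feasible set has been located. An algorithm with a budget of $N$ evaluations is compared, in hypervolume, with the best set of $N$ feasible points. On convex problems with $m\ge2$ objectives, a two-phase extreme barrier algorithm falls short of this set by $O(N^{-1/(m-1)-1/(m+1)})$, with a constant polynomial in the number of variables. A matching lower bound holds for every algorithm that reads constraint values only at infeasible points, including progressive barrier and exact penalty methods. The two optimal rates also coincide on a model class of any finite smoothness, although with one objective violation values give an exponential speedup on this class. On the same class, constraint values at *feasible* points, which the violation function discards, do improve the multiobjective rate.

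## 1 Introduction

The subject of this work is the problem

$$MOP:\ \min_{x\in\Omega} f(x)=(f_1(x),\dots,f_m(x))^\top,\qquad \Omega=\{x\in\mathcal X: c_j(x)\le0,\ j\in\mathcal J\}\subset\mathbb R^n,$$

where the $f_i$ and $c_j$ are available only through a blackbox. The *extreme barrier* works with the function $f_\Omega$, equal to $f$ on $\Omega$ and infinite elsewhere, so it keeps one bit of constraint information per evaluation. The *progressive barrier* [2] also uses the constraint violation function

$$h(x)=\sum_{j\in\mathcal J}\max\{c_j(x),0\}^2 .$$

Multiobjective exact penalty [15] and filter [18] methods are built on similar quantities.

Bigeon, Le Digabel and Salomon [5] compare two ways of handling constraints in DMulti-MADS. One is a progressive barrier. The other is a two-phase approach, which uses $h$ to reach $\Omega$ and then switches to the extreme barrier. They report with some surprise that the two-phase approach is competitive, unlike in the single-objective experiments of [3]. This raises a question about the information itself: *once the feasible set has been located, what are violation values worth, and does the answer change with the number of objectives?*

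As in [5], quality is measured here by the hypervolume of the feasible points evaluated. Existing theory for this indicator mainly concerns the error caused by using finitely many points. Optimal distributions on biobjective fronts are described in [4]. Lower bounds of order $N^{-1/(m-1)}$ are given in [16] for $m=2$ and in [19] for general $m$. In [19], an error $O(N^{-1/(m+1)})$ is also obtained from $N$ exactly solved scalarizations. These lower bounds apply even when the problem is fully known, so they cannot distinguish between kinds of information. This work therefore subtracts the error of the best $N$ points and studies what remains, called the *excess*. The results are the following.

- On convex, possibly nonsmooth problems, a two-phase algorithm has excess $O(N^{-\frac1{m-1}-\frac1{m+1}})$ (Theorem 5.2). If the front is full-dimensional and a tolerance requires $N^\star$ points, then $N^\star+O((N^\star)^{m/(m+1)})$ evaluations suffice (Corollary 5.3).
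- No algorithm based on violation values has a smaller order of worst-case excess, even if it is randomized and receives all derivatives at infeasible points (Theorem 5.4).
- On a class of smooth, possibly nonconvex problems, violation values again leave the optimal order unchanged (Theorem 5.6). Constraint values at feasible points improve it (Theorem 5.7).
- For $m=1$ on this class, violation values reduce the cost of precision $\varepsilon$ from order $\log(1/\varepsilon)$ to $O(\log\log(1/\varepsilon))$. This is the classical contrast between bisection and the secant method (Proposition 5.8).

Several ingredients come from elsewhere. Approximating a convex set by projecting a distant net onto it is due to Dudley [9] and Bronshteyn and Ivanov [7]. Adaptive schemes with exact subproblem solutions [17] and hierarchies of ellipsoids for a given polytope [1] attain the same approximation order. The algorithm below attains it in *blackbox evaluations*, without a logarithmic factor, using the oracle algorithms of [10]. Perturbing a boundary by independent bumps is standard in active learning [8], and the unequal cost of overshooting and undershooting recalls posted-price auctions [12]. Removing and inserting single points is a technique from optimal quantization [11]. To the best of the author's knowledge, the order of the excess has not been determined before.

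Section 2 collects properties of the hypervolume. Section 3 defines the classes of algorithms and problems. Section 4 describes the two-phase algorithm, Section 5 proves the bounds, and Section 6 discusses their scope.

## 2 Hypervolume and optimal Pareto front approximations

Except in Section 5.4, $m\ge2$ and $d=m-1$. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)^\top$, and $\|\cdot\|$ is the Euclidean norm. The constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $m$ and on the smoothness order $q$ introduced below. The following normalization is used throughout.

**Assumption 2.1.** $\mathcal X=[-1,1]^n$, the $f_i$ and $c_j$ are continuous from $\mathcal X$ to $[-1,1]$, $\Omega\ne\emptyset$, and the reference point $r$ lies in $[-1,1]^m$.

**Definition 2.2.** The *hypervolume* $HV(Y)$ of a compact set $Y\subset[-1,1]^m$ is the volume of $\{v\in Y+\mathbb R^m_+: v\le r\}$. For $Y\subseteq f(\Omega)$, let $\operatorname{gap}(Y)=HV(f(\Omega))-HV(Y)$. The *optimal gap* is

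$$G_N=\min\{\operatorname{gap}(Y):Y\subseteq f(\Omega),\ |Y|\le N\}.$$

Let $\pi$ be the orthogonal projection onto $\mathcal H=\mathbf 1^\perp$, and let $D=\pi([-1,1]^m)$. Write vectors as $z+t\mathbf 1$ with $z\in\mathcal H$, and scale the Lebesgue measure $\mu$ on $\mathcal H$ so that the volume element is $d\mu(z)\,dt$. Set

$$\gamma(v)=\max_i v_i,\qquad u_Y(z)=\min_{y\in Y}\gamma(y-z),\qquad b(z)=\min_i(r_i-z_i),\qquad u^\star=u_{f(\Omega)},$$

with $u_\emptyset=+\infty$. The vector $z+t\mathbf 1$ is counted in $HV(Y)$ exactly when $u_Y(z)\le t\le b(z)$. Hence

$$HV(Y)=\int_D(b-u_Y)_+\,d\mu,\qquad \operatorname{gap}(Y)=\int_D\ell_Y\,d\mu,\qquad \ell_Y=(\min\{b,u_Y\}-u^\star)_+ . \tag{1}$$

The function $\ell_Y$ is called the *local gap*. For $\eta\ge0$, it follows from (1) that

$$Y+\eta\mathbf 1\subseteq Y'+\mathbb R^m_+\quad\Longrightarrow\quad HV(Y')\ge HV(Y)-\mu(D)\eta. \tag{2}$$

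By (2) and compactness, $G_N$ is attained and tends to $0$. The next lemma measures the value of one point.

**Lemma 2.3.**

(a) $G_{N-1}-G_N\lesssim N^{-m/d}$. Consequently $G_N\lesssim N^{-1/d}$, and $G_{N-K}-G_N\lesssim KN^{-m/d}$ for $K\le N/2$.

(b) For every finite $Y\subseteq f(\Omega)$ and $z\in\mathcal H$, adding a suitable vector of $f(\Omega)$ to $Y$ decreases the gap by at least $\ell_Y(z)^m$.

(c) If $Y$ attains $G_N$, then $\ell_Y\lesssim N^{-1/d}$ everywhere.

*Proof.* (a) Let $N\ge4$ and let $Y$ attain $G_N$. One may assume that $Y$ consists of $N$ incomparable vectors, since otherwise $G_{N-1}=G_N$. Partition $D$ into cells according to the vector attaining $u_Y$, breaking ties in a fixed order.

At least $N/2$ cells have measure at most $2\mu(D)/N$. By a packing argument, two of the corresponding vectors satisfy $\|\pi(y-y')\|\lesssim N^{-1/d}$. The coordinates of $y-y'$ take both signs, so

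$$\|y-y'\|_\infty\le\max_i(y-y')_i-\min_i(y-y')_i\le2\|\pi(y-y')\|.$$

Removing $y$ increases $u_Y$ only on the cell of $y$, and by at most $\|y-y'\|_\infty$. By (1), the loss is $\lesssim N^{-1-1/d}=N^{-m/d}$. The other two claims follow by summation.

(b) Suppose $\ell=\ell_Y(z)>0$. Put $v=z+u^\star(z)\mathbf 1$ and choose $y\in f(\Omega)$ with $y\le v$. Each point of the cube $v+[0,\ell)^m$ lies below $v+\ell'\mathbf 1$ for some $\ell'<\ell$. It is therefore below $r$ and outside $Y+\mathbb R^m_+$, and it becomes counted when $y$ is added.

(c) By (b), $\ell_Y(z)^m\le G_N-G_{N+1}$. Apply (a). ∎

**Definition 2.4.** Let $Y_+$ be the set of vectors $y\in f(\Omega)$ with $y<r$ that minimize over $f(\Omega)$ some weighted sum with positive weights. The Pareto front is *full-dimensional* if $\mu(\pi Y_+)>0$.

A convex biobjective problem has this property as soon as two distinct Pareto vectors lie strictly below $r$.

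**Lemma 2.5.** If the front is full-dimensional, there is a problem-dependent $a_0>0$ such that $G_N\ge a_0N^{-1/d}$ and $G_N-G_{N+1}\ge a_0N^{-m/d}$ for all $N\ge1$.

*Proof.* For some $\theta>0$, the vectors of $Y_+$ that satisfy $y\le r-\theta\mathbf 1$ and admit weights $\lambda\ge\theta\mathbf 1$ with $\|\lambda\|_1=1$ project onto a set $Z$ of positive measure. Let $y=z+t\mathbf 1$ be one of them. For $y'\in f(\Omega)$, the vector $v=y-y'+\gamma(y'-y)\mathbf 1$ is nonnegative, so

$$\theta\|\pi y'-z\|\le\theta\|v\|\le\lambda^\top v\le\gamma(y'-y)=\gamma(y'-z)-t.$$

Thus $u^\star(z)=t$ and $\ell_Y(z)\ge\theta\min\{1,\operatorname{dist}(z,\pi Y)\}$. If the radius is a small multiple of $N^{-1/d}$, then $N$ balls cover at most half of the measure of $Z$. This gives the first bound. An optimal $Y$ has $\ell_Y(z)\ge G_N/\mu(D)$ for some $z$, so Lemma 2.3(b) gives the second, after decreasing $a_0$. ∎

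## 3 Information on the constraints

### 3.1 Classes of algorithms

An algorithm knows the budget $N$, the reference point and the class of problems. It evaluates at most $N$ points of $\mathcal X$, chosen sequentially and possibly at random. Only evaluations are counted. As in the data profiles of [5], its output $Y$ consists of the objective vectors of the feasible points it has evaluated.

**Definition 3.1.** The *excess* of the algorithm is $R_N=\operatorname{gap}(Y)-G_N\ge0$.

**Definition 3.2.** An algorithm is

- an *extreme barrier* algorithm if an evaluation returns only $f_\Omega(x)$;
- *two-phase* if it reads $h(x)$ during a first phase whose length is bounded independently of $N$, and only $f_\Omega(x)$ afterwards;
- *violation-based* if it receives $f_\Omega(x)$ and, at infeasible points, the values and all existing derivatives of the $f_i$ and $c_j$;
- *slack-based* if it receives $f_\Omega(x)$ and, at feasible points, the values $c_j(x)$.

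Any method that accesses the constraints only through the numbers $\max\{c_j(x),0\}$ is violation-based. This covers the two-phase, progressive barrier and penalty variants of [5], whatever their parameters and poll directions.

### 3.2 Classes of problems

The first class consists of the convex problems with a Slater point.

**Assumption 3.3.** The $f_i$ and $c_j$ are convex. For a known $s\in(0,1]$, there is an unknown $\bar x\in\mathcal X$ with $c_j(\bar x)\le-s$ for all $j\in\mathcal J$. Write $p=|\mathcal J|\ge1$.

In the second class, all the difficulty lies in the constraint. Fix an integer $q\ge2$ and let $\alpha=1/(4m^2)$. A function $g\in C^q(\mathcal H)$ is *admissible* if its derivatives of orders $0,\dots,q$ have operator norm at most $\alpha/4$.

**Definition 3.4.** The class $\mathcal S_q$ consists of the problems with $n=m$, $f(x)=x$, $r=\alpha\mathbf 1$ and one constraint

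$$c(x)=\omega(x)\,(g(z)-t),\qquad x=z+t\mathbf 1,$$

where $g$ is admissible and $\omega:\mathcal X\to[3/8,5/8]$ is $1$-Lipschitz. Both $g$ and $\omega$ are unknown.

The point $\mathbf 1$ is always feasible, so no first phase is needed on $\mathcal S_q$. The following elementary facts are used in Section 5.

For $v\in\mathcal H$, one has $\|v\|\le\|\gamma(v)\mathbf 1-v\|_1=m\gamma(v)$. Hence

$$\delta_g(w,z):=g(w)-g(z)+\gamma(w-z)\ge\frac{\|w-z\|}{2m}\qquad(w,z\in\mathcal H), \tag{3}$$

and every feasible $y$ satisfies

$$\gamma(y-z)-g(z)\ge\delta_g(\pi y,z)\ge\frac{\|\pi y-z\|}{2m}. \tag{4}$$

Let $B_a(z)$ denote the open ball of radius $a$ in $\mathcal H$. Let $Q\subset\mathcal H$ be a closed cube of center $0$ and side $1/m$. Then $z+t\mathbf 1\in\mathcal X$ whenever $z\in Q$ and $|t|\le1/2$. By (4), $u^\star\ge g$, with equality on $Q$.

Here $b=\alpha-\gamma$. The function $b-g$ is at least $\alpha/2$ on $B_{\alpha/4}(0)$, and it decreases at rate at least $1/(2m)$ along each ray from $0$. The set $D_g=\{b\ge g\}$ is thus star-shaped. It lies in $Q$, because $\|z\|\le m\gamma(z)\le5m\alpha/4$ on it. Local gaps vanish outside $D_g$.

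## 4 A two-phase algorithm for convex problems

### 4.1 Shrinking a sublevel set

For a full-dimensional ellipsoid $E$, let $E[t]$ be its dilation by the factor $t$ about its center. Put $\rho=(n+1)\sqrt n$.

**Theorem 4.1** ([10, Sections 4.3–4.4 and Theorem 4.6.1]). Let $\mathcal K\subset\mathbb R^n$ be a compact convex set given by a membership oracle, and let an ellipsoid $E$ and a number $\Lambda$ be known with $E\subseteq\mathcal K\subseteq E[\Lambda]$.

(a) An ellipsoid $E'$ with $E'\subseteq\mathcal K\subseteq E'[\rho]$ can be found with $\operatorname{poly}(n,\log2\Lambda)$ oracle calls.

(b) Given a linear function $l$ and $\theta\in(0,1)$, a point $x\in\mathcal K$ with $l(x)\le\min_{\mathcal K}l+\theta(\max_{\mathcal K}l-\min_{\mathcal K}l)$ can be found with $\operatorname{poly}(n,\log(2\Lambda/\theta))$ calls.

Both procedures are deterministic. This form follows from [10] by mapping $E$ onto the unit ball. In (b), the nearly feasible point returned there is contracted slightly towards the center.

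Now let $\mathcal D$ be compact and convex, and let $\phi$ be convex and continuous on $\mathcal D$. Suppose that one evaluation decides whether $x\in\mathcal D$ and, if so, gives $\phi(x)$. Define $T(\eta)=\{x\in\mathcal D:\phi(x)\le\min_{\mathcal D}\phi+\eta\}$. For $t\ge1$,

$$T(\eta)\subseteq E[\Lambda]\quad\Longrightarrow\quad T(t\eta)\subseteq E[(2t-1)\Lambda]. \tag{5}$$

Indeed, if $x^\star$ minimizes $\phi$ and $x\in T(t\eta)$, then $x'=x^\star+(x-x^\star)/t$ lies in $T(\eta)$, and $x=tx'-(t-1)x^\star$.

**Lemma 4.2.** There is a procedure $\mathtt{Shrink}(\phi,\mathcal D,E,\Lambda,\eta,\theta)$ with the following property. If $E\subseteq T(\eta)\subseteq E[\Lambda]$ and $0<\theta<1$, it returns $E'$ with $E'\subseteq T(\theta\eta)\subseteq E'[3\rho]$ after $\operatorname{poly}(n,\log(2\Lambda/\theta))$ evaluations.

*Proof.* Evaluate the center $a$ of $E$ and consider

$$\widehat{\mathcal K}=\{(x,t):x\in\mathcal D,\ \phi(x)\le t\le\phi(a)+3\eta\}.$$

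This set contains $E\times[\phi(a)+\eta,\phi(a)+3\eta]$. By (5), it is contained in $E[7\Lambda]\times[\phi(a)-\eta,\phi(a)+3\eta]$. So Theorem 4.1(b) applies in dimension $n+1$, with ratio $8\Lambda$. Minimizing $t$ with relative precision $\theta/8$ gives a point $x'\in T(\theta\eta/2)$.

Let $\mathcal K=\{x\in\mathcal D:\phi(x)\le\phi(x')+\theta\eta/2\}$. Then $T(\theta\eta/2)\subseteq\mathcal K\subseteq T(\theta\eta)$. By convexity, $\mathcal K$ contains $E_1=x'+\frac\theta2(E-x')$. The center of $E_1$ lies in $E[\Lambda]$, so $\mathcal K\subseteq E[\Lambda]\subseteq E_1[4\Lambda/\theta]$. Theorem 4.1(a) gives $E'\subseteq\mathcal K\subseteq E'[\rho]$, and (5) with $t=2$ concludes. ∎

The cost does not depend on $\eta$ or on the shape of $E$. This is what avoids a factor $\log N$ below.

### 4.2 Description of the algorithm

For $\zeta\in\mathbb R^m$, define the convex function $\phi_\zeta(x)=\|(f(x)-\zeta)_+\|^2$. In the hyperplane $\{\zeta:\mathbf 1^\top\zeta=-2m\}$, fix a cube $\mathcal Z$ of center $-2\mathbf 1$ and side $8m$. It has $2^{kd}$ dyadic subcubes of generation $k$, each of diameter at most $\sigma_k=8m^{3/2}2^{-k}$.

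> **Algorithm 1.** Input: a budget $N$ and a depth $L$.
>
> **First phase.** Let $B$ be the closed unit ball of $\mathbb R^n$ and $\tau=1/(8\rho)$. Compute $E'=\mathtt{Shrink}(h,\mathcal X,B,\sqrt n,p,\tau^2s^2/p)$. Attach the ellipsoid $E'[1/2]$ to $\mathcal Z$.
>
> **Refinement.** For $k=0,\dots,L-1$, treat each cube of generation $k+1$ as follows. If $\zeta'$ is its center and $E$ is the ellipsoid of its parent, attach to it $\mathtt{Shrink}(\phi_{\zeta'},\Omega,E,102\rho,4\sigma_k^2,1/16)$. At the end, evaluate the centers $x^\nu$ of the ellipsoids of generation $L$.
>
> **Filling.** Let $K$ be the number of evaluations used so far. Choose $N-K$ vectors of $\operatorname{conv}\{f(x^\nu)\}$ with maximal hypervolume. Write each as a convex combination $\sum_\nu\lambda_\nu f(x^\nu)$, and evaluate $\sum_\nu\lambda_\nu x^\nu$.

Points outside $\mathcal X$ are rejected without evaluation. The refinement and filling steps read only $f_\Omega$. Unlike in [5], the first phase continues until an interior ellipsoid is found, rather than stopping at the first feasible point.

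## 5 Convergence analysis

### 5.1 Convex case: results for the two-phase algorithm

**Theorem 5.1.** Let Assumption 3.3 hold. The first phase of Algorithm 1 uses at most $K_1=\operatorname{poly}(n,\log(2p/s))$ evaluations. The refinement uses at most $P2^{Ld}$ evaluations, where $P=P(n)\ge1$ is a polynomial. The points $x^\nu$ are feasible, and

$$f(\Omega)+2\sigma_L^2\mathbf 1\subseteq\operatorname{conv}\{f(x^\nu)\}+\mathbb R^m_+. \tag{6}$$

*Proof.* **First phase.** Since $\min_{\mathcal X}h=0$ and $h\le p$, Lemma 4.2 applies. It gives $E'\subseteq\{x\in\mathcal X:h(x)\le\tau^2s^2\}\subseteq E'[3\rho]$ at the stated cost.

On $E'$ one has $c_j\le\tau s$, so $(1-\tau)E'+\tau\bar x\subseteq\Omega$. Take the center of $E'$ as origin and $E'$ as unit ball. This set is then a ball of radius $1-\tau$ whose center has norm at most $3\rho\tau$. As $1-\tau-3\rho\tau\ge1/2$, it follows that $E'[1/2]\subseteq\Omega\subseteq E'[3\rho]$.

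**Stability of the sublevel sets.** For $x\in\Omega$, let

$$e_\zeta(x)=\big(\phi_\zeta(x)-\min_\Omega\phi_\zeta\big)^{1/2},\qquad S_\zeta(\sigma)=\{x\in\Omega:e_\zeta(x)\le\sigma\}.$$

The set $A=f(\Omega)+\mathbb R^m_+$ is closed and convex, and

$$e_\zeta(x)^2=\min_{y\ge f(x)}F_y(\zeta),\qquad F_y(\zeta)=\|y-\zeta\|^2-\operatorname{dist}(\zeta,A)^2 .$$

Let $\Pi_A$ be the projection onto $A$. For $y\in A$, one has $\nabla F_y(\zeta)=2(\Pi_A\zeta-y)$, and the projection inequality gives $F_y(\zeta)\ge\|\Pi_A\zeta-y\|^2$. Thus $\|\nabla F_y\|\le2\sqrt{F_y}$, so $\sqrt{F_y}$ is $1$-Lipschitz. Taking the minimum over $y$ yields

$$|e_\zeta(x)-e_{\zeta'}(x)|\le\|\zeta-\zeta'\|. \tag{7}$$

**Refinement.** By induction, a cube of generation $k$ with center $\zeta$ and ellipsoid $E$ satisfies

$$E\subseteq S_\zeta(\sigma_k)\subseteq E[6\rho].$$

For $k=0$, one has $\phi_{-2\mathbf 1}\le9m\le\sigma_0^2$. So $S_\zeta(\sigma_0)=\Omega$, and the first phase gives the claim. For a child with center $\zeta'$, (7) and (5) with $t=9$ give

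$$E\subseteq S_{\zeta'}(2\sigma_k)\subseteq S_\zeta(3\sigma_k)\subseteq E[102\rho].$$

Lemma 4.2 then gives the claim for the child, using $\operatorname{poly}(n)$ evaluations. There are at most $2\cdot2^{Ld}$ cubes in total, which proves the count.

**Inclusion (6).** Let $\lambda\ge0$ with $\|\lambda\|=1$, and let $y$ minimize $\lambda^\top y$ over $f(\Omega)$. Put

$$t=\frac{\mathbf 1^\top y+2m}{\|\lambda\|_1}\in[1,3m],\qquad\zeta=y-t\lambda .$$

Then $\mathbf 1^\top\zeta=-2m$ and $\|\zeta+2\mathbf 1\|=\|\pi\zeta\|\le4m$, so $\zeta\in\mathcal Z$. Also $\min_\Omega\phi_\zeta\le t^2$.

Take a cube of generation $L$ containing $\zeta$. By (7), its point $x^\nu$ satisfies $e_\zeta(x^\nu)\le2\sigma_L$. Therefore

$$\lambda^\top(f(x^\nu)-\zeta)\le\phi_\zeta(x^\nu)^{1/2}\le(t^2+4\sigma_L^2)^{1/2}\le t+2\sigma_L^2 .$$

Since $\lambda^\top\mathbf 1\ge1$, this gives $\lambda^\top f(x^\nu)\le\lambda^\top(y+2\sigma_L^2\mathbf 1)$. No nonnegative vector can thus strictly separate a point of the left side of (6) from the right side. As the right side is a closed convex set stable under addition of $\mathbb R^m_+$, (6) follows. ∎

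**Theorem 5.2.** Let Assumption 3.3 hold, and let $N\ge\max\{4^{m+1}P^2,K_1^{3/2}\}$. Let $L$ be the largest integer with $P2^{L(m+1)}\le N^{m/d}$. Then Algorithm 1 satisfies

$$R_N\lesssim P^{\frac2{m+1}}\,N^{-\frac1{m-1}-\frac1{m+1}}.$$

*Proof.* The hypotheses give $L\ge0$ and

$$K\le K_1+P2^{Ld}\le2P^{\frac2{m+1}}N^{\frac m{m+1}}\le\frac N2,\qquad\sigma_L^2\lesssim P^{\frac2{m+1}}N^{-\frac{2m}{m^2-1}}.$$

By convexity, each point of the filling step is feasible, and its objective vector lies below the vector from which it was built. Apply (6) and (2) to a set attaining $G_{N-K}$. This gives $\operatorname{gap}(Y)\le G_{N-K}+C\sigma_L^2$. By Lemma 2.3(a),

$$R_N\lesssim KN^{-m/d}+\sigma_L^2 .$$

Both terms satisfy the stated bound, since $\frac m{m-1}-\frac m{m+1}=\frac{2m}{m^2-1}=\frac1{m-1}+\frac1{m+1}$. ∎

This bound translates into the number of evaluations needed to pass a hypervolume convergence test.

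**Corollary 5.3.** Let Assumption 3.3 hold and let the front be full-dimensional. Let $N^\star=N^\star(\varepsilon)$ be the least number of feasible points whose gap is at most $\varepsilon$. There is a problem-dependent $a_1$ such that, for small $\varepsilon$, Algorithm 1 reaches a gap of at most $\varepsilon$ with the budget

$$N=N^\star+\big\lceil a_1(N^\star)^{m/(m+1)}\big\rceil .$$

*Proof.* By Lemma 2.5, $N^\star\to\infty$ as $\varepsilon\to0$, and $G_{N^\star}-G_N\ge a_0(N-N^\star)N^{-m/d}$. By Theorem 5.2, $R_N\le a_2N^{m/(m+1)}N^{-m/d}$ for some $a_2$. Take $a_1=2a_2/a_0$. Once $N\le2N^\star$, one gets $G_N+R_N\le G_{N^\star}\le\varepsilon$. ∎

No algorithm can use fewer than $N^\star$ evaluations, even if it knows the problem in advance. On each such problem, the two-phase algorithm is therefore optimal up to a factor $1+o(1)$.

*Remark.* Under Assumption 3.3, $\Omega$ contains the cube $\bar x+\frac s2(\mathcal X-\bar x)$. A grid of spacing at most $s/4$ thus has a cell whose vertices are all feasible, and Theorem 4.1(a) can start from this cell. So a pure extreme barrier algorithm attains the same rate, for $N$ exponentially large in $n$. The role of $h$ is to make the initial cost polynomial.

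### 5.2 Lower bound: results for violation-based algorithms

**Theorem 5.4.** Let $m,q\ge2$, and let $N$ be large in terms of $m$ and $q$. For every violation-based algorithm, there is a problem in $\mathcal S_q$ on which

$$\mathbb E\,R_N\gtrsim N^{-\frac1{m-1}-\frac{q-1}{q+m-1}}.$$

This problem can be chosen to be $C^\infty$ and to satisfy Assumption 3.3 with $s=1/4$.

For $q=2$, this is the exponent of Theorem 5.2. Adding variables on which the problem does not depend shows that this exponent is optimal for every $n\ge m$ and $s\le1/4$.

The proof hides small improvements along the boundary. Looking for one risks an infeasible evaluation, while not looking risks leaving it unused.

*Proof.* **The problems.** Put $\epsilon=N^{-1/d}$. Fix a cube $Q_0\subset B_{\alpha/4}(0)$ and split it into $M=\lceil N^{m/(d(d+q))}\rceil^d$ cubes, of side $\sigma$ and centers $z_\nu$. Then

$$M\asymp\sigma^{-d},\qquad\sigma^{d+q}\asymp\epsilon^m,\qquad\epsilon/\sigma\to0 .$$

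Choose $g_0\in C^\infty(\mathcal H)$ equal to $\kappa_0\|z\|^2$ on $D$, with $\kappa_0>0$, whose derivatives of orders $0,\dots,q$ are bounded by $\alpha/8$. Choose a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $B_{1/4}(0)$ and compactly supported in $B_{1/2}(0)$. For $\xi\in\{0,1\}^M$, set $\omega=1/2$ and

$$g_\xi(z)=g_0(z)-\eta\sum_\nu\xi_\nu\,\chi\Big(\frac{z-z_\nu}\sigma\Big),\qquad\eta=\kappa\sigma^q .$$

The supports are disjoint, so the derivatives of the perturbation up to order $q$ are $O(\kappa)$. For a small fixed $\kappa\le1$, every $g_\xi$ is admissible and convex on $D$. Moreover $c(\mathbf 1)\le-1/4$. The feasible set $\Omega_\xi$ contains the feasible set $\Omega_0$ associated with $g_0$.

Draw $\xi$ uniformly. By conditioning on the random choices of the algorithm, one may assume that it is deterministic.

**Wasted and missed cubes.** An evaluation at $x$ *probes* the cube $\nu$ if $x\notin\Omega_0$ and $\pi x\in B_{\sigma/2}(z_\nu)$. The answer to any other evaluation does not depend on $\xi_\nu$. Indeed, either $x\in\Omega_0$ and only $f(x)$ is returned, or the constraint near $x$ does not involve $\xi_\nu$.

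Two runs whose vectors $\xi$ differ only in coordinate $\nu$ therefore agree until the first probe of $\nu$. So $\nu$ is probed in both runs or in neither.

Call $\nu$ *wasted* if it is probed and $\xi_\nu=0$. Call it *missed* if it is not probed and $\xi_\nu=1$. In exactly one of the two runs, $\nu$ is wasted or missed. The numbers $K$ of wasted cubes and $U$ of missed cubes thus satisfy

$$\mathbb E[K+U]=M/2. \tag{8}$$

**Cost of the wasted cubes.** Each wasted cube accounts for a different infeasible evaluation, so $|Y|\le N-K$. For any set of at most $N$ feasible vectors, some $z\in Q_0$ is at distance $\gtrsim\epsilon$ from all their projections. By (4), and since $b-g_\xi\ge\alpha/2$ on $Q_0$, the local gap at $z$ is $\gtrsim\epsilon$. Applying Lemma 2.3(b) $K$ times produces a set of at most $N$ vectors, and shows that

$$R_N\gtrsim K\epsilon^m\asymp K\sigma^{d+q}. \tag{9}$$

**Cost of the missed cubes.** Form $Y'$ from $Y$ by replacing $y$ with $y-\eta\mathbf 1$ whenever $\pi y\in B_{\sigma/4}(z_\nu)$ for a missed $\nu$. Such a point $y$ belongs to $\Omega_0$, since $\nu$ was not probed. Hence $y-\eta\mathbf 1\in\Omega_\xi$, and $R_N\ge HV(Y')-HV(Y)$.

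Let $\nu$ be missed, and let $z\in B_{\sigma/8}(z_\nu)$ satisfy $\ell_Y(z)<\sigma/(16m)$. For large $N$ this bound is below $\alpha/2$, so $u_Y(z)<b(z)$ and $u_Y(z)-g_\xi(z)<\sigma/(16m)$. By (4), a vector attaining $u_Y(z)$ projects within $\sigma/8$ of $z$. It has therefore been moved, and $u_{Y'}(z)\le u_Y(z)-\eta$.

By (1) and Markov's inequality, the set where $\ell_Y\ge\sigma/(16m)$ has measure at most $16m(G_N+R_N)/\sigma$. Since $u_{Y'}\le u_Y$ everywhere,

$$R_N\ge\eta\Big(U\mu(B_{\sigma/8}(0))-\frac{16m\,(G_N+R_N)}\sigma\Big).$$

Using $\eta\le\sigma$ and $G_N\lesssim\epsilon$, one obtains

$$R_N\ge C^{-1}U\sigma^{d+q}-C\sigma^{q-1}\epsilon. \tag{10}$$

Combining (8), (9) and (10) gives $\mathbb E R_N\ge\sigma^q(C^{-1}-C\epsilon/\sigma)\gtrsim\sigma^q$. Some $\xi$ has at least this expected excess. Finally, $\sigma^q\asymp N^{-mq/(d(d+q))}$ and $\frac{mq}{d(d+q)}=\frac1d+\frac{q-1}{d+q}$. ∎

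### 5.3 Smooth case: results for the extreme barrier and for slack values

On $\mathcal S_q$, the boundary can be learned by bisection on successively finer grids.

**Lemma 5.5.** Let $\sigma=2^{-L}$ with $L\in\mathbb N$. On $\mathcal S_q$, an extreme barrier algorithm finds with $O(\sigma^{-d})$ evaluations an admissible $\tilde g$ such that, on $Q$,

$$|g-\tilde g|\lesssim\sigma^q,\qquad\|\nabla g-\nabla\tilde g\|\lesssim\sigma^{q-1}.$$

*Proof.* For $k=0,\dots,L$, take the regular grid on $Q$ with $q2^k$ intervals per side. At each node $z$, bisect on $t\in[-\alpha/4,\alpha/4]$ until $g(z)$ is known within $2^{-kq}$. Let $\tilde g_k$ be any admissible function consistent with the answers. One exists, namely $g$.

Split $Q$ into $2^{kd}$ equal cubes. On each, $g-\tilde g_k$ differs from its Taylor polynomial of degree $q-1$ by $O(2^{-kq})$, and the gradients differ by $O(2^{-k(q-1)})$. This polynomial is therefore $O(2^{-kq})$ at the $(q+1)^d$ nodes of the cube. These values determine it. Rescaling and the equivalence of norms on polynomials give both estimates with $2^{-k}$ in place of $\sigma$.

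At level $k+1$, each bisection can thus start from an interval of length $O(2^{-kq})$, and it needs $O(1)$ evaluations. The total is $O(\sum_{k\le L}2^{kd})=O(\sigma^{-d})$. ∎

**Theorem 5.6.** On $\mathcal S_q$, a deterministic extreme barrier algorithm satisfies

$$R_N\lesssim N^{-\frac1{m-1}-\frac{q-1}{q+m-1}}.$$

*Proof.* Let $N$ be large. Apply Lemma 5.5 with $\sigma^{d+q}\asymp N^{-m/d}$, which takes $K=O(\sigma^{-d})=o(N)$ evaluations. Let $\eta=C\sigma^q$ be the resulting bound on $|g-\tilde g|$.

All points $w+(\tilde g(w)+\eta)\mathbf 1$ with $w\in Q$ are feasible. Evaluate $N-K$ of them with maximal hypervolume. If $y\le r$ is feasible, then $\pi y\in D_g\subset Q$, and the point associated with $w=\pi y$ lies below $y+2\eta\mathbf 1$. By (2) and Lemma 2.3(a), $R_N\lesssim\eta+KN^{-m/d}\lesssim\sigma^q$. ∎

This matches Theorem 5.4 for every $q$. Slack values beat that lower bound, because a single evaluation can then contribute to the output and locate the boundary at the same time.

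**Theorem 5.7.** On $\mathcal S_q$, a deterministic slack-based algorithm satisfies

$$R_N\lesssim N^{-\frac1{m-1}-\frac{q-1}{q+m-2}}.$$

*Proof.* Let $N$ be large and $\epsilon=N^{-1/d}$. Apply Lemma 5.5 with $\sigma\asymp N^{-1/(d+q-1)}$. Since $qd\ge d+q-1$,

$$\eta:=\max_Q|g-\tilde g|\lesssim\sigma^q\lesssim\epsilon .$$

Reserve $K=O(\sigma^{-d})=o(N)$ evaluations for this step and for $O(\log N)$ further bisections. Put $N'=N-K$.

For an admissible $v$ and a finite set of *sites* $W\subset Q$, consider the vectors $w+v(w)\mathbf 1$, $w\in W$. In the problem with boundary $v$, their local gap on $Q$ and their gap are

$$\ell_{v,W}=\min\Big\{(b-v)_+,\ \min_{w\in W}\delta_v(w,\cdot)\Big\},\qquad\Gamma_v(W)=\int_Q\ell_{v,W}\,d\mu .$$

Let $W_v$ minimize $\Gamma_v$ among sets of at most $N'$ sites. Feasible vectors that are not below $r$ can be discarded, and the others can be lowered onto the graph of $v$. So $\Gamma_v(W_v)$ is the optimal gap for $N'$ points, and one may take $W_v\subset D_v$. By Lemma 2.3(c), $\ell_{v,W_v}\le C_1\epsilon$ for a constant $C_1$. The algorithm uses the sites $W=W_{\tilde g}$.

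**The sites are nearly optimal for $g$.** Let $(v,v')$ be $(g,\tilde g)$ or $(\tilde g,g)$. By (3) and Lemma 5.5, $\delta_{v'}\le(1+C\sigma^{q-1})\delta_v$ on $Q\times Q$. Hence

$$\ell_{v',W_v}\le(1+C\sigma^{q-1})\,\ell_{v,W_v}+\eta .$$

The term $\eta$ is not needed where $b-v<-\eta$, since both local gaps vanish. It is not needed where $b-v>C_1\epsilon$ either, since there $\ell_{v,W_v}=\min_w\delta_v(w,\cdot)$. The rest of $Q$ meets each ray from $0$ in an interval of length $O(\epsilon)$, so it has measure $O(\epsilon)$.

Integration gives $\Gamma_{v'}(W_v)\le\Gamma_v(W_v)+C\sigma^{q-1}\epsilon$. Using both choices of $(v,v')$ and $\Gamma_{\tilde g}(W)\le\Gamma_{\tilde g}(W_g)$, one obtains

$$\Gamma_g(W)\le G_{N'}+C\sigma^{q-1}\epsilon. \tag{11}$$

**The sites can be visited by short steps.** Move any $z\in D_{\tilde g}$ towards $0$ by the distance $\min\{\|z\|,4mC_1\epsilon\}$. At the new point, $b-\tilde g>C_1\epsilon$. By (3), this point is within $2mC_1\epsilon$ of a site.

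The connected set $D_{\tilde g}$ is therefore covered by the closed balls of radius $6mC_1\epsilon$ centered at the sites, and it contains these centers. So the sites can be ordered in such a way that each site $w$, except the first, is within $12mC_1\epsilon$ of an earlier site $w'$. By Lemma 5.5, for a known $\beta=C\sigma^{q-1}\epsilon$,

$$|(g-\tilde g)(w)-(g-\tilde g)(w')|\le\beta .$$

**Each site costs one evaluation.** At each visited site, the algorithm keeps an estimate $\hat g(w)$ within $\beta$ of $g(w)$. At a new site $w$, the prediction

$$t_0=\tilde g(w)+\hat g(w')-\tilde g(w')$$

is within $2\beta$ of $g(w)$. For the first site, such a prediction is obtained by $O(\log N)$ bisections.

Evaluate $x=w+t\mathbf 1$ with $t=t_0+2\beta$. Since $0\le t-g(w)\le4\beta$, this point is feasible and $c(x)$ is returned. Set $\hat g(w)=t+2c(x)$. Then

$$|\hat g(w)-g(w)|=|1-2\omega(x)|\,(t-g(w))\le\beta,$$

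so the induction continues.

By (2), $\operatorname{gap}(Y)\le\Gamma_g(W)+C\beta$. With (11) and Lemma 2.3(a), this gives $R_N\lesssim\sigma^{q-1}\epsilon+K\epsilon/N\lesssim\sigma^{q-1}\epsilon$, which is the claim. ∎

For $q=2$, slack values replace the exponent $\frac1{m-1}+\frac1{m+1}$ with $\frac1{m-1}+\frac1m$. This applies in particular to the convex problems built in Theorem 5.4.

### 5.4 Single-objective case

For $m=1$, a problem of $\mathcal S_q$ asks to minimize $x$ subject to $\omega(x)(g-x)\le0$, with $g\in[-1/16,1/16]$. Here $G_N=0$, and $R_N$ is the error of the best feasible point, capped at $r-g$.

**Proposition 5.8.** For $m=1$, every extreme barrier algorithm has $\mathbb ER_N\ge2^{-N-5}$ on some problem of $\mathcal S_q$. An algorithm that reads $h$ achieves $R_N\le\exp(-2^{N/2}/C)$ on all of them.

*Proof.* A deterministic extreme barrier algorithm is a binary tree with fewer than $2^N$ evaluation points. If $g$ is uniform, then $[g,g+2^{-N-4}]$ contains none of them with probability at least $1/2$. Averaging extends the bound to randomized algorithms.

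Now suppose that $g\in[l,l+\delta]\subseteq[-1/16,1/16]$ is known. The points $x_1=l-\delta$ and $x_2=l-2\delta$ are infeasible, so $c=\sqrt h$ there. The quotient $(c(x_2)-c(x_1))/\delta$ is within $3\delta$ of $\omega(x_1)$. Let $\hat\omega$ be its projection onto $[3/8,5/8]$. Then

$$|x_1+c(x_1)/\hat\omega-g|\le16\delta^2 .$$

Two evaluations thus replace $\delta$ with at most $32\delta^2$. Three initial bisections give $32\delta=1/2$, after which this quantity is squared every two evaluations. The last evaluation is made at the right endpoint of the final interval. ∎

## 6 Discussion

With one objective, the budget is spent on locating a single point, and violation values can shorten this task exponentially. With several objectives and a full-dimensional front, most of the budget must be spent on feasible points that populate the front. These evaluations return no violation value. On convex problems, locating the boundary costs the equivalent of order $N^{m/(m+1)}$ evaluations in the worst case, whether or not $h$ is read after the first phase.

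This offers an explanation, at the level of information, for the observation in [5]. It does not rank particular implementations. The lower bound applies to all three variants of [5], but the upper bounds concern the algorithms constructed here. These algorithms know their budget in advance and solve hypervolume maximization problems whose arithmetic cost is not counted. They have not been tested numerically. The analysis also leaves out disconnected feasible sets, where a progressive barrier may help to discover new components.

Theorem 5.7 suggests that further gains should be sought in constraint values at feasible points. Such values are used by model-based searches [13] and interior penalties [6, 14]. Two questions remain open: whether slack values improve the rate on the whole convex class, and what their optimal rate is on $\mathcal S_q$.
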